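\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\opC}{\mathbb{C}}
\newcommand{\Cblk}{\mathbb{C}_{\mathrm{blk}}}
\newcommand{\Cla}{\mathbb{C}_{\mathrm{la}}}
\newcommand{\inC}{\mathsf{C}}
\newcommand{\FG}{\mathsf{F}_G}
\newcommand{\Rlow}{\mathsf{R}_{G,low}}
\newcommand{\Rup}{\mathsf{R}_{G,up}}
\newcommand{\avec}{\mathbf{a}}
\newcommand{\svec}{\mathbf{s}}
\newcommand{\uvec}{\mathbf{u}}
\newcommand{\vvec}{\mathbf{v}}
\newcommand{\xvec}{\mathbf{x}}
\newcommand{\yvec}{\mathbf{y}}
\newcommand{\zvec}{\mathbf{z}}
\newcommand{\Gvec}{\mathbf{G}}
\newcommand{\Nvec}{\mathbf{N}}
\newcommand{\Svec}{\mathbf{S}}
\newcommand{\Uvec}{\mathbf{U}}
\newcommand{\Xvec}{\mathbf{X}}
\newcommand{\Yvec}{\mathbf{Y}}
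\newcommand{\Zvec}{\mathbf{Z}}

\title{A Short Proof of the Capacity Bounds for the Arbitrarily Varying Gaussian Relay Channel with Sender Frequency Division, with a Blockwise State Constraint in the Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pereg and Steinberg gave lower and upper bounds on the deterministic code capacity of the arbitrarily varying Gaussian relay channel with sender frequency division. We give a short proof of both bounds, each under the state constraint used in its original proof. The constraint applies to the whole transmission for the upper bound, and to each block of the code for the lower bound. Under the blockwise constraint, we achieve every rate below their upper bound. For a relay with look-ahead, the upper bound is the exact capacity. The main step shows that, with high probability, no state sequence defeats all of a constant number of randomly sampled messages.

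We also show that the lower bound needs this qualification. It was originally stated with a single constraint on the whole transmission, and in that form it has an explicit counterexample.
\end{abstract}

\section{Introduction}

The Gaussian relay channel with sender frequency division (SFD) is due to El Gamal and Zahedi \cite{EZ}. The sender uses one band to reach the relay, and shares another with the relay to reach the destination:
\begin{align}
\Yvec_1=\Xvec''+\Zvec\,,\qquad \Yvec=\Xvec'+\Xvec_1+\Svec\,.
\end{align}
The sender transmits $(\Xvec',\Xvec'')$ with power at most $\Omega$. The relay observes $\Yvec_1$ and transmits $\Xvec_1$ with power at most $\Omega_1$, and $\Zvec$ is i.i.d.\ $\mathcal N(0,\sigma^2)$. In the arbitrarily varying relay channel (AVRC), the state $\Svec$ is chosen by a jammer of power at most $\Lambda$, who knows the code but sees neither the message nor $\Zvec$.

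For the channel without a relay, Hughes and Narayan \cite{HN} found the random code capacity. Csisz\'ar and Narayan \cite{CN} proved that deterministic codes attain it if the sender has more power than the jammer, and attain no positive rate otherwise. Ahlswede's elimination technique \cite{Ahl} does not give this directly, since the jammer can concentrate its energy on a short prefix.

Pereg and Steinberg \cite[Theorem 3]{PS} (see also \cite{PS19}) bounded the deterministic code capacity of the Gaussian AVRC with SFD between two expressions, $\Rlow$ and $\Rup$. Their lower bound imports the codebook lemma of \cite{CN} and applies it to both layers of a block Markov code with backward decoding. For each layer, the correlations between codewords are quantized and an exponent is optimized, and each layer contributes its own power condition.

In this work, we replace both the imported lemma and the error analysis by one elementary argument. If a state $\svec$ corrupts a fraction $e(\svec)$ of the messages, then it corrupts $k$ independently sampled messages with probability $e(\svec)^k$. It therefore suffices to show, for one \emph{constant} $k$, that with high probability no state corrupts the whole sample. A union bound shows that under any state, the sample has fewer than $r$ outside competitors, where $r$ does not depend on $k$. The sampled codewords are nearly orthogonal, so for large $k$ one of them is nearly orthogonal to the state and to every competitor. That codeword is decoded correctly. Only the total received power has to exceed $\Lambda$, so the argument reaches $\Rup$ rather than $\Rlow$, and each block is decoded on its own.

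The statement in \cite{PS} needs a correction. The definition of capacity there constrains the state energy of the whole transmission, whereas the proof of the lower bound takes the state in \emph{each} block of length $n$ to have energy at most $n\Lambda$. We prove the lower bound under this same blockwise constraint, and the upper bound exactly as stated. We do not prove the lower bound under the single overall constraint, because it is false there (Theorem~\ref{theo:example}).

The closest earlier arguments are based on list decoding. Langberg \cite{Lan} combined it with a concentration inequality for binary oblivious channels. Dey, Jaggi and Langberg \cite{DJL}, and Zhang, Vatedka, Jaggi and Sarwate \cite{ZVJS} for quadratic constraints, bound the number of competitors of an exponentially large set of codewords. They then bound the number of members that each competitor can confuse, and treat confusion within the set by a separate grid argument. Our two counting steps follow this pattern. The simplification is that the set has constant size, so that near-orthogonality gives the second count and also rules out confusion within the set. That only the total power of a superposition code needs to exceed that of the jammer was shown for the Gaussian broadcast channel by Hosseinigoki and Kosut \cite{HK}, who convey a key by on/off signalling. Our code uses no key. The relaying scheme is that of \cite{CE,EZ}, and the upper bound combines the cutset bound with symmetrization, as in \cite{CN,PS}.

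\section{Definitions}

\subsection{Notation}
Vectors are in boldface, with Euclidean norm $\norm{\cdot}$ and inner product $\langle\cdot,\cdot\rangle$. Logarithms are to base $2$, and $\inC(x)=\frac12\log(1+x)$. We write $[1:x]=\{1,\ldots,\lceil x\rceil\}$. The parameters $\Omega,\Omega_1,\Lambda,\sigma^2$ are positive.

\subsection{Coding}
A code of length $n$ has an encoder $m\mapsto(\xvec',\xvec'')\in\mathbb R^{2n}$, a relay map $\yvec_1\mapsto\xvec_1\in\mathbb R^n$, and a decoder $g$, all deterministic. The inputs must always satisfy
\begin{align}
\norm{\xvec'}^2+\norm{\xvec''}^2\le n\Omega\,,\qquad \norm{\xvec_1}^2\le n\Omega_1\,.
\end{align}
The relay is \emph{strictly causal} if each $x_{1,i}$ depends only on $y_{1,1},\ldots,y_{1,i-1}$. It has \emph{look-ahead} if $\xvec_1$ may depend on all of $\yvec_1$. The probability of error given $\svec$ is averaged over $\Zvec$ and a uniform message $M$.

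A rate $R$ is achievable if there are codes of length $n$, with at least $2^{nR}$ messages, whose probability of error tends to zero uniformly over the admissible states. The supremum of achievable rates is denoted as follows.
\begin{itemize}
\item $\opC$: the relay is strictly causal, and $\svec$ is admissible if $\norm{\svec}^2\le n\Lambda$. This is the capacity defined in \cite{PS}.
\item $\Cla$: the admissible states are the same, and the relay has look-ahead. Clearly $\opC\le\Cla$.
\item $\Cblk$: the relay is strictly causal, and the code has length $nB$, where $B$ is any fixed integer and $n\to\infty$. A state $(\svec_1,\ldots,\svec_B)$, with $\svec_b\in\mathbb R^n$, is admissible if $\norm{\svec_b}^2\le n\Lambda$ for every $b$. This is the setting of the lower bound proof in \cite[Appendix B]{PS}.
\end{itemize}

\section{Main Results}

For $0\le\alpha,\rho\le1$, let
\begin{align}
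A=\big(\sqrt{\Omega_1}+\rho\sqrt{\alpha\Omega}\big)^2,\qquad D=(1-\rho^2)\alpha\Omega\,,\qquad
P=A+D=\Omega_1+\alpha\Omega+2\rho\sqrt{\alpha\Omega\Omega_1}\,,
\label{eq:ADP}
\end{align}
and
\begin{align}
\FG(\alpha,\rho)=\min\left\{\inC\Big(\frac P\Lambda\Big),\ \inC\Big(\frac{(1-\alpha)\Omega}{\sigma^2}\Big)+\inC\Big(\frac D\Lambda\Big)\right\}.
\end{align}
The bounds of \cite{PS} are
\begin{align}
\Rlow&=\sup\Big\{\FG(\alpha,\rho):\ D>\Lambda,\ \tfrac{\Omega_1}{\Omega}A>\Lambda+D\Big\}\,,\\
\Rup&=\max\big\{\FG(\alpha,\rho):\ P\ge\Lambda\big\}\,,
\end{align}
where an empty set gives the value zero. Since $P\ge D$, we have $\Rlow\le\Rup$.

The lower bound rests on a lemma about superposition codes, in which all vectors are scaled by $1/\sqrt n$.

\begin{lemma}
\label{lemm:code}
Let $A,D>0$ and $P=A+D>\Lambda$, and let
\begin{align}
0<R'<\inC\Big(\frac{A}{D+\Lambda}\Big)\,,\qquad 0<R''<\inC\Big(\frac D\Lambda\Big)\,.
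\label{eq:rates}
\end{align}
For every $\eps>0$ and all large $n$, there are unit vectors $\avec(i)$ and $\vvec(i,j)\perp\avec(i)$ in $\mathbb R^n$, for $i\in[1:2^{nR'}]$ and $j\in[1:2^{nR''}]$, and a decoder $g_0$, with the following property. Put
\begin{align}
\xvec(i,j)=\sqrt A\,\avec(i)+\sqrt D\,\vvec(i,j)\,.
\end{align}
For every $\svec$ with $\norm{\svec}^2\le\Lambda$, the fraction $e(\svec)$ of messages $m=(i,j)$ with $g_0(\xvec(m)+\svec)\ne m$ is at most $\eps$.
\end{lemma}

Lemma~\ref{lemm:code} is proved in Appendix~\ref{app:code}.

\begin{theorem}
\label{theo:main}
The Gaussian AVRC with SFD satisfies the following.
\begin{enumerate}
\item With a strictly causal relay and the blockwise state constraint, $\Cblk\ge\Rup\ge\Rlow$.
\item With a strictly causal relay and the overall state constraint, $\opC\le\Rup$.
\item With a look-ahead relay and the overall state constraint, $\Cla=\Rup$.
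\end{enumerate}
\end{theorem}

Theorem~\ref{theo:main} is proved in Appendix~\ref{app:main}. Parts 1 and 2 contain the two bounds of \cite[Theorem 3]{PS}, each in the setting of its original proof. The next result shows that $\Cblk$ cannot be replaced by $\opC$ in part 1, even for the weaker bound $\Rlow$.

\begin{theorem}
\label{theo:example}
If $\Omega=15/2$, $\Omega_1=3$, $\Lambda=1$ and $\sigma^2=1/2$, then $\opC<2\le\Rlow$.
\end{theorem}

Theorem~\ref{theo:example} is proved in Appendix~\ref{app:example}. The jammer saves energy in the first half of the transmission and spends it in the second. The exact value of $\opC$ is not determined here.

\appendices

\section{Proof of Lemma~\ref{lemm:code}}
\label{app:code}

We use three standard facts.
\begin{itemize}
\item[(F1)] If $\uvec$ is uniform on the unit sphere of a subspace of $\mathbb R^n$ of dimension $d\ge n-1\ge2$, then
\[
\Pr\big(\langle\uvec,\zvec\rangle>\theta\norm{\zvec}\big)\le(1-\theta^2)^{(n-2)/2}\qquad\text{for all $\zvec\in\mathbb R^n$ and $0<\theta<1$}.
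\]
Indeed, projecting $\zvec$ onto the subspace bounds the probability by $\int_\theta^1(1-t^2)^{(d-3)/2}dt\big/\int_{-1}^1(1-t^2)^{(d-3)/2}dt$. In the numerator, substitute $1-t^2=(1-\theta^2)(1-w^2)$, for which $w\le t$ and hence $dt\le(1-\theta^2)\,dw$.
\item[(F2)] If the probabilities of independent events sum to at most $p$, then $r$ or more of them occur with probability at most $p^r$. This is the union bound over sets of $r$ events.
\item[(F3)] The ball of radius $\sqrt\Lambda$ in $\mathbb R^n$ has a $\delta$-net of at most $(1+2\sqrt\Lambda/\delta)^n$ points. To see this, take a maximal $\delta$-separated subset and compare volumes.
\end{itemize}

\emph{Choice of Constants}:
By \eqref{eq:rates}, there are positive numbers $\theta'<\sqrt{A/(P+\Lambda)}$, $\theta''<\sqrt{D/(D+\Lambda)}$ and $\gamma$ such that, for large $n$,
\begin{align}
\lceil2^{nR'}\rceil(1-\theta'^2)^{(n-2)/2}\le2^{-\gamma n}\,,\qquad
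\lceil2^{nR''}\rceil(1-\theta''^2)^{(n-2)/2}\le2^{-\gamma n}\,.
\label{eq:gamma}
\end{align}
Choose $\delta>0$, then a positive integer $r$, and then a positive integer $k$, all independent of $n$, so that
\begin{align}
&4\delta<\min\big\{\sqrt A-\theta'\sqrt{P+\Lambda}\,,\ \sqrt D-\theta''\sqrt{D+\Lambda}\,,\ \sqrt P-\sqrt\Lambda\big\}\,,\label{eq:delta}\\
&2^{\gamma r}>1+2\sqrt\Lambda/\delta\,,\qquad k\delta^2\ge2(\Lambda+rP)\,.\label{eq:rk}
\end{align}
Fix a $\delta$-net as in (F3).

\emph{Codebook Construction}:
Draw the $\avec(i)$ independently and uniformly from the unit sphere. Given these, draw the $\vvec(i,j)$ independently, each uniformly from the unit vectors orthogonal to $\avec(i)$. Every codeword then has $\norm{\xvec(i,j)}^2=P$.

\emph{Decoding}:
Give the message $(i,j)$ the two scores
\begin{align}
T'_i(\yvec)&=\langle\avec(i),\yvec\rangle-\theta'\norm{\yvec}\,,\\
T''_{ij}(\yvec)&=\langle\vvec(i,j),\yvec-\sqrt A\,\avec(i)\rangle-\theta''\norm{\yvec-\sqrt A\,\avec(i)}\,.
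\end{align}
Both are $2$-Lipschitz in $\yvec$. The decoder lists the messages whose two scores exceed $2\delta$, and outputs a listed message whose codeword is nearest to $\yvec$. If the list is empty, it outputs $(1,1)$.

\emph{Analysis of Probability of Error}:
Sample $k$ messages $m_\ell=(i_\ell,j_\ell)$ uniformly, independently of each other and of the codebook. Denote their vectors by $\avec_\ell$, $\vvec_\ell$ and $\xvec_\ell$.

Given a net point $\svec_0$, call an index $i$ \emph{active} if $i\in\{i_1,\ldots,i_k\}$ or $T'_i(\xvec_\ell+\svec_0)>0$ for some $\ell$. Call an unsampled message $(i,j)$ a \emph{rival} at $\svec_0$ if $i$ is active and $T''_{ij}(\xvec_\ell+\svec_0)>0$ for some $\ell$. Let $\mathcal G$ be the event that
\begin{itemize}
\item[(a)] the indices $i_1,\ldots,i_k$ are distinct;
\item[(b)] any two of the $2k$ vectors $\avec_\ell,\vvec_\ell$ have inner product at most $1/(2k)$ in absolute value; and
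\item[(c)] there are fewer than $r$ rivals at every net point.
\end{itemize}

\emph{Step 1: $\Pr(\mathcal G)\to1$.}
Condition (a) fails with probability at most $k^22^{-nR'}$. Fix a sample that satisfies it. Each inner product in (b) is either zero or that of two independent uniform unit vectors, which has second moment $1/n$. Thus (b) fails with probability $O(1/n)$.

For (c), fix $\svec_0$ and condition on all the $\avec_\ell,\vvec_\ell$. The indices outside $\{i_1,\ldots,i_k\}$ are then active independently. By (F1) and \eqref{eq:gamma}, their probabilities of being active sum to at most $k2^{-\gamma n}$. By (F2), at most $k+r$ indices are active, except with probability $(k2^{-\gamma n})^r$.

Condition further on all the $\avec(i)$, and suppose that at most $k+r$ indices are active. The unsampled messages are now rivals independently, with probabilities that sum to at most $(k+r)k2^{-\gamma n}$, again by (F1) and \eqref{eq:gamma}. Applying (F2) once more and summing over the net, we find that (c) fails with probability at most
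\[
(1+2\sqrt\Lambda/\delta)^n\cdot2\big((k+r)k\big)^r2^{-\gamma rn}\,.
\]
This tends to zero by \eqref{eq:rk}.

\emph{Step 2: On $\mathcal G$, every admissible state leaves some sampled message correctly decoded.}
Let $\norm{\svec}^2\le\Lambda$, and let $\svec_0$ be a net point within distance $\delta$ of $\svec$. Let $\Pi_\ell$ be the orthogonal projection onto the plane spanned by $\avec_\ell$ and $\vvec_\ell$. By (b), the Gram matrix of the $2k$ vectors has absolute row sums at most $2$, and hence norm at most $2$. Therefore
\[
\sum_{\ell=1}^k\norm{\Pi_\ell\zvec}^2\le2\norm{\zvec}^2\qquad\text{for all $\zvec\in\mathbb R^n$}.
\]
Sum this inequality over $\zvec=\svec$ and the codewords $\zvec$ of the rivals at $\svec_0$. The total is at most $2(\Lambda+rP)\le k\delta^2$. Hence there is one $\ell$ such that
\begin{align}
\norm{\Pi_\ell\zvec}\le\delta
\label{eq:small}
\end{align}
for all of these $\zvec$. The bound \eqref{eq:small} also holds for every other sampled codeword $\zvec=\xvec_{\ell'}$, since (b) gives $\norm{\Pi_\ell\xvec_{\ell'}}^2\le P/k^2\le\delta^2$.

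We claim that $\yvec=\xvec_\ell+\svec$ is decoded as $m_\ell$. The point $\yvec-\Pi_\ell\svec$ is the sum of $\xvec_\ell$ and a vector of norm at most $\sqrt\Lambda$ orthogonal to $\avec_\ell$ and $\vvec_\ell$. At that point, the scores of $m_\ell$ are at least $\sqrt A-\theta'\sqrt{P+\Lambda}$ and $\sqrt D-\theta''\sqrt{D+\Lambda}$. Both exceed $4\delta$ by \eqref{eq:delta}. Since $\norm{\Pi_\ell\svec}\le\delta$, the scores at $\yvec$ exceed $2\delta$, and $m_\ell$ is listed.

Any other listed message has both scores positive at $\xvec_\ell+\svec_0$, so it is a rival or another sampled message. Its codeword $\zvec$ therefore satisfies \eqref{eq:small}, and
\[
\norm{\yvec-\zvec}\ge\norm{\Pi_\ell(\xvec_\ell+\svec-\zvec)}\ge\sqrt P-2\delta>\sqrt\Lambda\ge\norm{\yvec-\xvec_\ell}\,.
\]
This proves the claim.

\emph{Step 3: Selecting a codebook.}
By Step 1, for large $n$ there is a codebook for which $\mathcal G$ fails with probability at most $\eps^k$ over the sample. Fix this codebook. For any admissible $\svec$, all $k$ sampled messages are decoded incorrectly with probability $e(\svec)^k$. By Step 2, this happens only if $\mathcal G$ fails. Hence $e(\svec)\le\eps$. \qed

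\section{Proof of Theorem~\ref{theo:main}}
\label{app:main}

We show that $\Cla\ge\Rup$ and $\Cblk\ge\Rup$, and then that $\Cla\le\Rup$. Since $\opC\le\Cla$, all three parts follow.

\subsection{Lower Bound}
Let $0<R<\Rup$, and take $(\alpha,\rho)$ with $P\ge\Lambda$ and $\FG(\alpha,\rho)>R$. This point is not $(1,1)$, because $\FG(1,1)=0$, and moving it towards $(1,1)$ strictly increases $P$. By continuity, we may thus assume that $P>\Lambda$ and $0<\alpha,\rho<1$. Since
\[
\inC\Big(\frac P\Lambda\Big)=\inC\Big(\frac A{D+\Lambda}\Big)+\inC\Big(\frac D\Lambda\Big)\,,
\]
we can write $R=R'+R''$, where \eqref{eq:rates} holds and $R'<\inC((1-\alpha)\Omega/\sigma^2)$.

\emph{Codebook Construction}:
Fix $\eps>0$ and take the code of Lemma~\ref{lemm:code}. By Shannon's coding theorem for the Gaussian channel \cite[Chapter 9]{CT}, for large $n$ there are also words $\xvec''(i)$, $i\in[1:2^{nR'}]$, with $\norm{\xvec''(i)}^2\le n(1-\alpha)\Omega$, such that a uniform $i$ can be recovered from $\xvec''(i)+\Zvec$ with probability of error at most $\eps$.

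\emph{Encoding}:
For the message $(i,j)$, the sender transmits $\xvec''(i)$ and
\[
\xvec'(i,j)=\sqrt n\,\big(\rho\sqrt{\alpha\Omega}\,\avec(i)+\sqrt D\,\vvec(i,j)\big)\,.
\]
By orthogonality, $\norm{\xvec'(i,j)}^2=n\alpha\Omega$, so the input constraint holds.

\emph{Relay Encoding}:
A look-ahead relay forms its estimate $\hat\imath$ of $i$ and transmits $\sqrt{n\Omega_1}\,\avec(\hat\imath)$.

\emph{Decoding}:
The destination outputs $g_0(\yvec/\sqrt n)$. If $\hat\imath=i$, then $\yvec/\sqrt n=\xvec(i,j)+\svec/\sqrt n$. The probability of error is thus at most $2\eps$ whenever $\norm{\svec}^2\le n\Lambda$. Hence $\Cla\ge\Rup$.

\emph{Strictly Causal Relaying}:
Send $B-1$ independent messages $(i_b,j_b)$ in blocks $b=2,\ldots,B$ with the same code, but transmit $\xvec''(i_b)$ one block early, in block $b-1$. Set the unused inputs in blocks $1$ and $B$ to zero. The relay is now strictly causal, and the input constraints hold in every block. Under the blockwise state constraint, the probability of error is at most $2B\eps$. Thus $(B-1)R/B$ is achievable for every $B$, and $\Cblk\ge\Rup$. \qed

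\subsection{Upper Bound}
We state the cutset bound in a form that also serves Appendix~\ref{app:example}. Take a sequence of codes that achieves $R>0$ under the overall state constraint, with error probabilities at most $\eps_n\to0$. Let $L\in\{1,2\}$ and consider lengths $n$ divisible by $L$. Split the time axis into $L$ consecutive intervals of length $N=n/L$, and let the subscript $[h]$ denote restriction to interval $h$.

The joint law of the message and the inputs does not depend on the state. By orthogonal projection, write
\[
\Xvec'_{[h]}=c_h\Xvec_{1,[h]}+\Uvec_h\,,\qquad c_h\in\mathbb R\,,\qquad\E\langle\Uvec_h,\Xvec_{1,[h]}\rangle=0\,.
\]
Let $Q_h,W_h,V_h,D_h,P_h$ be the powers $\frac1N\E\norm{\cdot}^2$ of
\[
\Xvec''_{[h]}\,,\quad\Xvec_{1,[h]}\,,\quad c_h\Xvec_{1,[h]}\,,\quad\Uvec_h\,,\quad\Xvec'_{[h]}+\Xvec_{1,[h]}\,,
\]
respectively. Then
\begin{align}
\sum_h(Q_h+V_h+D_h)\le L\Omega\,,\qquad\sum_hW_h\le L\Omega_1\,,\qquad P_h\le\big(\sqrt{W_h}+\sqrt{V_h}\big)^2+D_h\,.
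\label{eq:powers}
\end{align}
Pass to a subsequence along which these powers converge, and use the same symbols for the limits.

\begin{lemma}
\label{lemm:cut}
Suppose that $L=1$ or that the relay is strictly causal. For all $\lambda_1,\ldots,\lambda_L>0$ with $\sum_h\lambda_h\le L\Lambda$, and all $t\in\{0,\ldots,L\}$,
\begin{align}
LR\le\sum_{h\le t}\left[\inC\Big(\frac{Q_h}{\sigma^2}\Big)+\inC\Big(\frac{D_h}{\lambda_h}\Big)\right]+\sum_{h>t}\inC\Big(\frac{P_h}{\lambda_h}\Big)\,.
\label{eq:cut}
\end{align}
\end{lemma}

\begin{proof}
By continuity, assume that $\sum_h\lambda_h<L\Lambda$. Let the state have independent $\mathcal N(0,\lambda_h)$ entries in interval $h$. It is admissible with probability tending to one, so Fano's inequality gives
\[
nR\le I\big(M;\Yvec_{1,[1]},\ldots,\Yvec_{1,[t]},\Yvec_{[1]},\ldots,\Yvec_{[L]}\big)+o(n)\,.
\]
Expand by the chain rule in the order shown. Each term has the form $I(M;\Gvec+\Nvec\mid H)$, where $H$ consists of the preceding observations, and $\Nvec$ is i.i.d.\ Gaussian with some variance $\nu$ and independent of $(M,\Gvec,H)$. Since the Gaussian law maximizes differential entropy for a given power, such a term is at most $N\,\inC\big(\E\norm{\Gvec}^2/(N\nu)\big)$.

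For $\Yvec_{1,[h]}$, take $\Gvec=\Xvec''_{[h]}$. For $\Yvec_{[h]}$ with $h>t$, take $\Gvec=\Xvec'_{[h]}+\Xvec_{1,[h]}$. For $\Yvec_{[h]}$ with $h\le t$, the hypothesis makes $\Xvec_{1,[h]}$ a function of $H$, so we may subtract $(1+c_h)\Xvec_{1,[h]}$ and take $\Gvec=\Uvec_h$. Divide by $N$ and pass to the limit.
\end{proof}

Now let the relay have look-ahead, and take $L=1$. Choose $\alpha,\rho\in[0,1]$ with $\alpha\Omega=V_1+D_1$ and $\rho^2\alpha\Omega=V_1$. By \eqref{eq:ADP} and \eqref{eq:powers}, we have $Q_1\le(1-\alpha)\Omega$, $D_1=D$ and $P_1\le P$. Lemma~\ref{lemm:cut}, with $\lambda_1=\Lambda$ and $t=0,1$, gives $R\le\FG(\alpha,\rho)$.

It remains to show that $P\ge\Lambda$. Suppose instead that $P_1\le P<\Lambda$, and put $\Xvec=\Xvec'+\Xvec_1$. By Markov's inequality, $\Pr(\norm{\Xvec}^2\le n\Lambda)\ge\kappa$ for some $\kappa>0$ and all large $n$ in the subsequence. Let $(\widetilde M,\widetilde\Xvec)$ be an independent copy of $(M,\Xvec)$. With probability at least $\kappa^2-2^{-nR}$, both $\Xvec$ and $\widetilde\Xvec$ are admissible states and $M\ne\widetilde M$. In that case, $g(\Xvec+\widetilde\Xvec)$ differs from $M$ or from $\widetilde M$. By symmetry,
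\[
\kappa^2-2^{-nR}\le2\Pr\big(g(\Xvec+\widetilde\Xvec)\ne M,\ \norm{\widetilde\Xvec}^2\le n\Lambda\big)\le2\eps_n\,,
\]
which is impossible for large $n$. Hence $R\le\Rup$. \qed

\section{Proof of Theorem~\ref{theo:example}}
\label{app:example}

Take $\alpha=4/5$ and $\rho=1/\sqrt2$. Then $A=12$, $D=3$, $P=15$ and $(1-\alpha)\Omega/\sigma^2=3$. The two conditions in $\Rlow$ read $3>1$ and $24/5>4$. Thus
\[
\Rlow\ge\min\{\inC(15),\,2\,\inC(3)\}=2\,.
\]

Suppose that $\opC\ge2$. Apply \eqref{eq:powers} and Lemma~\ref{lemm:cut} with $L=2$, and let $R$ increase to $2$. By compactness, there are nonnegative numbers $Q_h,W_h,V_h,D_h,P_h$ that satisfy \eqref{eq:powers} and all the inequalities \eqref{eq:cut} with $R=2$. Put
\[
p_h=1+P_h\,,\qquad d_h=1+D_h\,,\qquad q_h=1+2Q_h\,.
\]
Since $P_h\le2W_h+2V_h+D_h$, the constraints \eqref{eq:powers} give
\begin{align}
\sum_{h=1}^2(p_h+d_h+q_h)\le6+4(\Omega+\Omega_1)=48\,.
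\label{eq:48}
\end{align}
With $\lambda_1=\lambda_2=1$, the cases $t=0$ and $t=2$ of \eqref{eq:cut} give $p_1p_2\ge256$ and $q_1d_1q_2d_2\ge256$. By the AM--GM inequality,
\[
p_1+p_2\ge32\,,\qquad q_1+d_1+q_2+d_2\ge16\,.
\]
By \eqref{eq:48}, both are equalities, which forces $p_h=16$ and $d_h=q_h=4$.

Finally, take $t=1$, $\lambda_1=9/10$ and $\lambda_2=11/10$ in \eqref{eq:cut}. This gives
\[
256\le q_1\Big(1+\frac{D_1}{\lambda_1}\Big)\Big(1+\frac{P_2}{\lambda_2}\Big)=4\cdot\frac{13}{3}\cdot\frac{161}{11}=\frac{8372}{33}<254\,,
\]
a contradiction. Hence $\opC<2$. \qed

\end{document}
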